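\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathsf{Diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf Structured backward stability in working precision for symmetric algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} The structured condition numbers of the continuous-time and discrete-time algebraic Riccati equations bound the error of a solver whose backward error has the same structure. We construct deterministic solvers of this kind in the standard model of floating point arithmetic, without extended precision and barring overflow and underflow. Let the $n\times n$ coefficients $G,Q$ be nonzero and positive semi-definite, with $A\ne0$ in discrete time. Let $u$ be the unit roundoff, let $\ell$ be $\log_2(1/u)$ plus a term logarithmic in the norms of the data, and suppose that $\eps=p(n)\ell^2u\le1$, where $p$ is a fixed polynomial. In $O(n^3\ell^3)$ operations the solvers return a factor of the exact stabilizing solution of an equation in which each of $A,G,Q$ is changed by a relative amount at most $\eps$, and $G,Q$ remain positive semi-definite. No condition number enters the hypotheses or the bounds. In $O(n^4\ell^3)$ operations the errors can be placed on the system matrices $A,B,C$, where $G=BB^H$ and $Q=C^HC$, provided that all systems within the error bound are stabilizable. In continuous time the error in $A$ is then relative to $\|A\|_F+\|B\|_F\|C\|_F$. An example shows that backward stability is impossible if the solution must be returned as a floating point matrix rather than in factored form.
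\end{quote}

{\small {\bf Keywords:} Symmetric algebraic Riccati equation, structured backward error, rounding error analysis, condition number, Newton's method, Jacobi's method.}

\section{Introduction}

Linear-quadratic control and Kalman filtering lead to the continuous-time algebraic Riccati equation (CARE)
\begin{equation}\label{care}
Q+A^HX+XA-XGX=0
\end{equation}
and the discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
Y=Q+A^HY(I+GY)^{-1}A .
\end{equation}
All matrices are $n\times n$. The coefficients $G=BB^H$ and $Q=C^HC$ are Hermitian and positive semi-definite (p.s.d.), where $B$ and $C$ are the weighted input and output matrices. A Hermitian solution is \emph{stabilizing} if the eigenvalues of $A-GX$ lie in the open left half-plane, respectively if those of $(I+GY)^{-1}A$ lie in the open unit disk. There is at most one such solution. It exists when $(A,B)$ is stabilizable and $(A,C)$ is detectable \cite{LR}.

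The sensitivity of this solution has been studied by Byers \cite{Byers}, Kenney and Hewer \cite{KH}, and many others. Sun \cite{Sun02} and Diao, Liu and Qiao \cite{DLQ} define structured condition numbers by perturbations that keep $G$ and $Q$ Hermitian and p.s.d., and that are small relative to each coefficient separately:
\begin{equation}\label{model}
\begin{gathered}
\|\Delta A\|_F\le\eps\|A\|_F,\qquad \|\Delta G\|_F\le\eps\|G\|_F,\qquad \|\Delta Q\|_F\le\eps\|Q\|_F,\\
G+\Delta G\succeq0,\qquad Q+\Delta Q\succeq0 .
\end{gathered}
\end{equation}
The motivation given in \cite{DLQ} for estimating these numbers is that, combined with a backward error, they measure the accuracy of a computed solution. This raises the question whether any solver has a backward error of the form \eqref{model} with $\eps$ close to the unit roundoff.

We know of no earlier solver for which this has been proved. A small residual is not enough, as Higham \cite{Higham93} showed for the Sylvester equation. The backward error of Riccati equations is analyzed in \cite{GL,Sun97}, and the underlying difficulty, an ill-conditioned solution matrix, was studied recently in the linear case in \cite{FH}. The Schur method \cite{Laub} can be unstable \cite{PCK}, which led to the scaling strategy of \cite{KLW}. The structure-preserving methods of \cite{BMX,CLM} aim at a small normwise perturbation of the Hamiltonian matrix. Even after balancing, this is weaker than \eqref{model} unless $\|A\|^2$ and $\|G\|\,\|Q\|$ are comparable, and it may destroy semi-definiteness. Colbrook \cite{Colbrook} gives a complete error analysis of a randomized Schur decomposition, but its backward error is unstructured and the number of digits used is a constant multiple of the number delivered. For doubling algorithms and mixed precision refinement, see \cite{Poloni,ZZ}.

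In this paper we answer the question affirmatively, up to logarithmic factors. We assume throughout that $G\ne0$, $Q\ne0$ and, for the DARE, $A\neq0$. With the unit roundoff $u=2^{-t}$, put
\[
a=\|A\|_F,\qquad g=(\tr G\,\tr Q)^{1/2}=\|B\|_F\|C\|_F,
\]
\begin{equation}\label{ell}
\ell=\begin{cases}t+\log_2(1+a/g)&\text{for the CARE},\\ t+|\log_2a|+|\log_2g|&\text{for the DARE},\end{cases}
\qquad \eps=p(n)\,\ell^2u,
\end{equation}
where $p$ is a fixed polynomial. If $\eps\le1$, our algorithms compute in $O(n^3\ell^3)$ operations a matrix $L$ such that $LL^H$ is exactly the stabilizing solution for a perturbation satisfying \eqref{model} (Theorems \ref{thC} and \ref{thD}). Nothing is assumed about the conditioning of the equation, the size of the solution, or the distance of the closed-loop eigenvalues from the stability boundary. Hence the accuracy predicted by the structured condition number is attainable in working precision (Corollary \ref{cor}). The output is factored, as in Hammarling's Lyapunov solver \cite{Ham}, and we show that a floating point matrix would not suffice.

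A perturbation \eqref{model} may still turn a system with one input into a system with $n$ inputs. Theorems \ref{thCr} and \ref{thDr} remove this defect. At a cost of $O(n^4\ell^3)$ operations, and if all nearby systems are stabilizable, the backward error can be placed on $A$, $B$ and $C$. For the CARE the error in $A$ is then relative to $a+g$ rather than $a$. We have not optimized the constants, and we make no claim that the algorithms are competitive in speed.

The algorithms follow the solution for $(A,G+sI,Q+sI)$ as $s$ decreases geometrically, and rotate the data so that the current solution stays diagonal. Rounding errors are then small both in the original coordinates, where they count as backward errors, and in the coordinates where the solution is the identity. In the latter coordinates we add a proximal term \cite{Rock} just above roundoff level. It makes every step solvable in working precision, however ill-conditioned the original equation is. A comparison argument, in the spirit of the contraction property of Riccati maps \cite{Bou}, shows that the errors of the steps only add up.

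We use the following conventions.
\begin{itemize}
\item $\F$ is $\mathbb R$ or $\mathbb C$. For real data, all computed matrices and all backward errors are real.
\item $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and trace norms, and $|M|$ is the entrywise modulus. We write $M'\sim_eM$ if $(1-e)M\preceq M'\preceq(1+e)M$.
\item $O_n(x)$ is a quantity of norm at most $x$ times a polynomial in $n$ that does not depend on the data or on $u$.
\item Each real operation $+,-,\times,/,\sqrt{\ }$ has an arbitrary relative error of modulus at most $u$. The data and powers of two are stored exactly, and there is no overflow or underflow. Computed values are marked by $\fl$. Hermitian matrices are stored by one triangle.
\item We use three standard facts \cite[Chapters 3, 10, 19]{Higham02}. First, $|\fl(MM')-MM'|\le O(nu)|M||M'|$. Second, if $M^{\pm1}=O_n(1)$, then $M^{-1}$ can be computed with error $O_n(u)$. Third, for $M\succeq0$, Cholesky factorization applied to $M+\delta I$ with a suitable $\delta=O_n(u\|M\|)$ succeeds and factors $M+O_n(u\|M\|)$.
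\end{itemize}

Section \ref{secbe} turns scaled residuals into structured backward errors, and Section \ref{secaux} analyzes two subroutines. The solvers are given in Section \ref{secalg}. Section \ref{secrank} treats backward errors in $A,B,C$. The example is in Section \ref{secex}, and Section \ref{secend} lists what remains open.

\section{Structured Backward Errors}\label{secbe}

Both equations are invariant under the substitution
\begin{equation}\label{inv}
(X;\,A,B,C)\ \longmapsto\ (SXS^H;\ S^{-H}AS^H,\ S^{-H}B,\ CS^H)
\end{equation}
for nonsingular $S$, and stabilizing solutions remain stabilizing. The CARE is also invariant under $(A,B,C)\mapsto(\alpha^2A,\alpha B,\alpha C)$ for $\alpha>0$. We first record when a solution is stabilizing. Part (a) is classical.

\begin{lemma}\label{lemstab}
Let $X\succ0$ solve the CARE or the DARE with $G=BB^H$ and $Q=C^HC$.

{\rm(a)} If $(A,C)$ is observable, in particular if $Q\succ0$, then $X$ is stabilizing.

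{\rm(b)} Suppose that $C\ne0$ and, for the DARE, that $A$ is nonsingular. Then arbitrarily small changes of $A$ and $C$ make $X$ the stabilizing solution.
\end{lemma}
\proof (a) The closed-loop matrix $F$ satisfies $-F^HX-XF=Q+XGX$, respectively $X-F^HXF=Q+F^HXGXF$. If $Fv=\lambda v$ with $v\neq0$ and $\lambda$ outside the stability region, these identities give $Cv=0$ and $GXv=0$. Then $Av=\lambda v$, contradicting observability.

(b) By \eqref{inv} we may assume that $X=I$ and that a row of $C$ is a nonzero multiple of $e_1^T$. A pair $(M,e_1^T)$ is observable if $M$ is unreduced lower Hessenberg.

For the CARE, $I$ remains a solution when $A$ is replaced by $A+\xi K$, where $\xi$ is real and $K=\sum_i(e_ie_{i+1}^T-e_{i+1}e_i^T)$. The observability determinant of $(A+\xi K,e_1^T)$ is a nonzero polynomial in $\xi$.

For the DARE, $I$ remains a solution for $(A\Omega,B,C\Omega)$ with $\Omega$ unitary, and $(A\Omega,C\Omega)$ is similar to $(\Omega A,C)$. A QL factorization of $A$, followed by moving the first row to the bottom, gives an $\Omega$ for which $\Omega A$ is unreduced lower Hessenberg. After changing the sign of a row if necessary, $\Omega=e^K$ with $K\in\F^{n\times n}$ skew-Hermitian. So the observability determinant of $(e^{\xi K}A,e_1^T)$ is a nonzero analytic function of $\xi$.

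In both cases (a) applies for all small $\xi\neq0$. \qed

\subsection{CARE}

For a positive diagonal matrix $D=\diag(d_i)$, define the \emph{scaled residual} of $D^2$ by
\[
R=D^{-1}(Q+A^HD^2+D^2A-D^2GD^2)D^{-1}.
\]
As in \cite{Higham93,GL}, the backward error can be read off entry by entry.

\begin{lemma}\label{lembeC}
Let $\alpha,\beta\ge0$ and $\alpha+\beta=1$. There is a Hermitian $M$ with $\|M\|_F\le\|R\|_F/2$ such that $D^2$ solves the CARE with coefficients $(A-\alpha M,\,G+\beta M,\,Q-\beta M)$.
\end{lemma}
\proof Take $m_{ij}=d_id_jr_{ij}/\big(\alpha(d_i^2+d_j^2)+\beta(1+d_i^2d_j^2)\big)$ and substitute. The denominator is at least $2d_id_j$. \qed

\subsection{DARE}

For $Y\succ0$ we have $Y(I+GY)^{-1}=(G+Y^{-1})^{-1}$. Here the backward error can be taken multiplicative.

\begin{lemma}\label{lembeD}
Let $Y\succ0$ and $Q+A^H(G+Y^{-1})^{-1}A\sim_eY$ with $e\le1/2$. There is a nonsingular $S=I+O_n(e)$ such that $Y$ solves the DARE with coefficients $(AS,\,G,\,S^HQS)$.
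\end{lemma}
\proof After a unitary change of basis, $Y=D^2$ with $d_1\ge\dots\ge d_n>0$. By Cholesky factorization, $Q+A^H(G+Y^{-1})^{-1}A=DT^HTD$ with $T$ upper triangular and $T^{-1}=I+O_n(e)$. The matrix $S=D^{-1}T^{-1}D$ satisfies $S^HDT^HTDS=Y$. Since $d_j/d_i\le1$ for $j\ge i$, we have $|S-I|\le|T^{-1}-I|$. \qed

\section{Two Auxiliary Algorithms}\label{secaux}

In this section $tu$ is assumed smaller than the reciprocal of a suitable polynomial in $n$.

\subsection{Diagonalization of a graded matrix}

We need an eigendecomposition that is accurate under three diagonal scalings at once. The high relative accuracy of Jacobi's method is due to Demmel and Veseli\'c \cite{DV}. The potential $\Gamma$ below was used by Detherage and Shah \cite{DS} to analyze random pivoting. We use it to choose the pivots.

\begin{lemma}\label{lemjac}
Let $D$ be positive diagonal and $\frac12I\preceq Z\preceq2I$. In $O(n^3t)$ operations one can compute a positive diagonal $D'$ and a matrix $\widehat V$ such that, for some unitary $V$,
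\begin{align}
&T^HZT=I+O_n(tu),\qquad T:=DVD'^{-1},\label{jac1}\\
&D^{q}(\widehat V-V)D'^{-q}=O_n(tu),\qquad q=-1,0,1.\label{jac2}
\end{align}
\end{lemma}
\proof Assume $n\ge2$. For $M\succ0$, let $\Sigma(M)=\diag(m_{ii}^{1/2})$, let $M^\circ=\Sigma(M)^{-1}M\Sigma(M)^{-1}$ have eigenvalues $\mu_i$, and put $w_{ij}=-2\,{\rm Re}\,(m_{ij}(M^{-1})_{ji})$. Since $\tr M^\circ=\tr(MM^{-1})=n$,
\[
\Gamma(M):=\sum_im_{ii}(M^{-1})_{ii}-n=\sum_i\frac{(\mu_i-1)^2}{\mu_i}=\sum_{i<j}w_{ij}.
\]
Thus $\|M^\circ-I\|_F^2\le n\Gamma$. On the set $\Gamma\le5n$ we have $\|(M^\circ)^{\pm1}\|\le6n$, and $\sqrt\Gamma=\|(M^\circ)^{1/2}-(M^\circ)^{-1/2}\|_F$ is $O_n(1)$-Lipschitz in $M^\circ$. Initially $\Gamma(DZD)\le3n$.

A rotation in the $(i,j)$ plane preserves the trace of the product of the $\{i,j\}$ principal submatrices of $M$ and $M^{-1}$. If it annihilates $m_{ij}$, it therefore subtracts $w_{ij}$ from $\Gamma$. These changes add over disjoint pairs. Split the pairs into $n$ classes according to $i+j$ modulo $n$. Each class consists of disjoint pairs, and for some class the sum of the $w_{ij}$ is at least $\Gamma/n$.

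The algorithm starts from $M_0=\fl(DZD)$, $M_0^-=\fl(D^{-1}Z^{-1}D^{-1})$ and $\widehat V_0=I$. In round $k$ it evaluates the $w_{ij}$ with $M_k^-$ in place of $M_k^{-1}$ and selects the class with the largest sum. Let $J_k$ be the exact product of the Jacobi rotations of $M_k$ for this class. The algorithm applies the computed rotations to both sides of $M_k$ and $M_k^-$, and to the right of $\widehat V_k$. A round costs $O(n^2)$ operations, and $2nt$ rounds are performed.

For $m_{ij}\neq0$, the tangent of the rotation angle has modulus $1/(|h|+\sqrt{1+h^2})$, where $h=(m_{jj}-m_{ii})/(2|m_{ij}|)$. The only subtraction acts on stored numbers, so the entries of $J_k$ are computed with relative errors $O(u)$. The errors of the three updates are therefore bounded entrywise by $O(u)$ times
\begin{equation}\label{jacerr}
|J_k|^T|M_k||J_k|,\qquad |J_k|^T|M_k^-||J_k|,\qquad |\widehat V_k||J_k| .
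\end{equation}
Put $V_k=J_0\cdots J_{k-1}$, $\Sigma_k=\Sigma(M_k)$ and $\Gamma_k=\Gamma(M_k)$. We show by induction that $\Gamma_k\le4n$ and
\begin{equation}\label{jacind}
M_k\sim_{e_k}V_k^HDZDV_k,\qquad M_k^-\sim_{e_k}V_k^H(DZD)^{-1}V_k,\qquad e_k=(k+1)O_n(u).
\end{equation}
Under this hypothesis the class sums are computed with errors $O_n(tu)\|M_k^\circ-I\|_F$. Hence $M'=J_k^HM_kJ_k$ satisfies
\[
\Gamma(M')\le(1-1/n)\Gamma_k+O_n(tu)\sqrt{\Gamma_k}\le4n .
\]
The matrix $K=\Sigma_kJ_k\Sigma(M')^{-1}$ satisfies $K^HM_k^\circ K=(M')^\circ$. So $K$ and $K^{-H}=\Sigma_k^{-1}J_k\Sigma(M')$ are $O_n(1)$. Scaling \eqref{jacerr} now gives $M_{k+1}\sim_{O_n(u)}M'$ and $M^-_{k+1}\sim_{O_n(u)}J_k^HM_k^-J_k$, with constants independent of $k$. This proves \eqref{jacind} for $k+1$, and also
\[
\sqrt{\Gamma_{k+1}}\le\Big(1-\frac1{2n}\Big)\sqrt{\Gamma_k}+O_n(tu),
\]
which completes the induction. For $k=2nt$ we obtain $M_k^\circ=I+O_n(tu)$. So \eqref{jac1} holds with $V=V_k$ and $D'=\fl(\Sigma_k)$.

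For $j\le k$, the matrix $K_{jk}=\Sigma_jV_j^HV_k\Sigma_k^{-1}$ satisfies $K_{jk}^HM_j^\circ K_{jk}\sim_{1/2}M_k^\circ$ by \eqref{jacind}. Hence $\Sigma_j^qV_j^HV_k\Sigma_k^{-q}=O_n(1)$ for $q=-1,0,1$. With $E_j=\widehat V_{j+1}-\widehat V_jJ_j$,
\[
\Sigma_0^q(\widehat V_k-V_k)\Sigma_k^{-q}=\sum_{j<k}\big(\Sigma_0^qE_j\Sigma_{j+1}^{-q}\big)\big(\Sigma_{j+1}^qV_{j+1}^HV_k\Sigma_k^{-q}\big).
\]
By \eqref{jacerr}, each term is $O_n(u)$ as long as the left side had norm at most $1$ in the earlier rounds. Since $\Sigma_0$ and $D$ agree within a factor of two, induction gives \eqref{jac2}. \qed

The entrywise error bound for matrix products is invariant under diagonal scaling. So \eqref{jac2} implies, for every $M$ with at most $n$ rows and every positive diagonal $D_0$,
\begin{equation}\label{jac3}
D_0\big(\fl(M\widehat V)-MV\big)D'^{q}=O_n\big(tu\,\|D_0MD^{q}\|\big),\qquad q=-1,0,1.
\end{equation}
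The conjugate transposed statement holds for $\fl(\widehat V^HM)$.

\subsection{Equations whose solution is near the identity}

We begin with the linear case. We use the squared Smith iteration \cite{Smith}, but apply its factors in reverse order.

\begin{lemma}\label{lemstein}
Let $\frac12I\preceq Z\preceq2I$, $P:=Z-F^HZF\succeq\sigma I$ and $\pm H\preceq P$. Suppose that $F$ and $H$ are available with errors $O_n(u)$, and that $\sigma/(tu)$ exceeds a suitable polynomial in $n$. In $O(n^3t)$ operations one can compute a Hermitian $\Delta$ with $\|\Delta\|\le8$ and $\Delta-F^H\Delta F=H+O_n(tu)$.
\end{lemma}
\proof Let $F_0$ and $\Delta_{2t}$ be the available approximations of $F$ and $H$. Compute $F_{j+1}=\fl(F_j^2)$ for $j<2t$, and then
\[
\Delta_j=\fl(\Delta_{j+1}+F_j^H\Delta_{j+1}F_j),\qquad j=2t-1,\dots,0 .
\]
The numbers $f_j=\|Z^{1/2}F_jZ^{-1/2}\|$ satisfy $f_0\le1-\sigma/5$ and $f_{j+1}\le(1+O_n(u))f_j^2$. Hence $f_j\le(1-\sigma/6)^{2^j}$, and $f_{2t}\le u$. The p.s.d.\ matrices $P_j=Z-F_j^HZF_j$ satisfy $P_{j+1}=P_j+F_j^HP_jF_j+O_n(u)$. Therefore $P_j\succeq P-O_n(tu)I\succeq P/2$.

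Put $H_j=\Delta_j-F_j^H\Delta_jF_j$. Then $H_{2t}=H+O_n(u)$ and $H_j=H_{j+1}+O_n(u\|\Delta_{j+1}\|)$. Whenever $\|H_j-H\|\le\sigma$, we have $\pm H_j\preceq2P\preceq4P_j$. This gives $\pm\Delta_j\preceq4Z$, because the inverse of $M\mapsto M-F_j^HMF_j$ preserves order. Downward induction yields $H_j=H+O_n(tu)$ for all $j$. Take $\Delta=\Delta_0$. \qed

Now let $G,Q\succeq0$, and let $\cR$ be one of the maps
\begin{align}
\cR(Z)&=Q+A^HZ+ZA-ZGZ,\label{RC}\\
\cR(Z)&=Q+A^HW^{-1}A-Z,\qquad W=G+EZ^{-1}E^H,\label{RD}
\end{align}
defined for $Z\succ0$. In \eqref{RD} we assume $G+EE^H\succeq I/2$. Minus the derivative of $\cR$ at $Z$ is, respectively,
\[
\cL_Z\Delta=-F^H\Delta-\Delta F,\quad F=A-GZ;\qquad\quad
\cL_Z\Delta=\Delta-F^H\Delta F,\quad F=Z^{-1}E^HW^{-1}A .
\]
The sum $\cL_ZZ+\cR(Z)$ equals $Q+ZGZ$, respectively $Q+A^HW^{-1}GW^{-1}A$. In both cases
\begin{equation}\label{LZ}
\cL_ZZ\succeq Q-\cR(Z).
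\end{equation}
Define the remainder $\cB$ by $\cR(Z+\Delta)=\cR(Z)-\cL_Z\Delta-\cB$. The next lemma bounds it without reference to $\|\cL_Z^{-1}\|$.

\begin{lemma}\label{lemenergy}
If $Z\succ0$ and $Z+\Delta\succ0$, then $\cB\succeq0$. If moreover $\cR(Z)\preceq0$ and $\pm\Delta\preceq\delta Z$ with $\delta<1$, then
\[
\tr(Z^{-1}\cB)\le\frac{2\delta}{1-\delta}\,\|Z^{-1/2}(\cL_Z\Delta)Z^{-1/2}\|_* .
\]
\end{lemma}
\proof By congruence with $Z^{-1/2}$ we may assume $Z=I$. For \eqref{RC}, $\cB=\Delta G\Delta\succeq0$. If $\cR(I)\preceq0$, then $G\preceq\cL_II$, and
\[
\tr\cB\le\tr(\Delta^2\cL_II)=\tr(\Delta\,\cL_I\Delta)\le\delta\|\cL_I\Delta\|_* .
\]
For \eqref{RD} we may also assume $W=I$, by replacing $A,E,G$ with $W^{-1/2}A$, $W^{-1/2}E$, $W^{-1/2}GW^{-1/2}$. Then $F=E^HA$ and $\|E\|\le1$. With $\Theta=(I-E^HE)^{1/2}$, the Woodbury formula gives
\[
\big(G+E(I+\Delta)^{-1}E^H\big)^{-1}=I+E\Delta(I+\Theta^2\Delta)^{-1}E^H,
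\]
and so $\cB=F^H\Delta\Theta(I+\Theta\Delta\Theta)^{-1}\Theta\Delta F\succeq0$. If $\cR(I)\preceq0$, then $\|A\|\le1$. Hence $\|F\|\le1$ and $\|E\Delta F\|_F\ge\|F^H\Delta F\|_F$. Therefore
\[
(1-\delta)\tr\cB\le\|\Delta F\|_F^2-\|E\Delta F\|_F^2\le\|\Delta\|_F^2-\|\Delta-\cL_I\Delta\|_F^2\le2\tr(\Delta\,\cL_I\Delta),
\]
which is at most $2\delta\|\cL_I\Delta\|_*$. \qed

We apply this to Newton's method \cite{Kleinman,Hewer}. As in the inexact method of \cite{FHS}, monotonicity is retained by controlling the sign of the error. From now on $\zeta=33/32$.

\begin{lemma}\label{lemnewton}
Suppose that the coefficients of $\cR$ are $O_n(1)$ and are available with errors $O_n(u)$. Suppose also that $Q\succeq\sigma I$, where $\sigma/(t^2u)$ exceeds a suitable polynomial in $n$, and that
\[
\cR(\zeta I)\preceq0\preceq\cR(\zeta^{-1}I).
\]
In $O(n^3t^2)$ operations one can compute a Hermitian $Z$ with $\zeta^{-1}I\preceq Z\preceq\zeta^2I$ and $\cR(Z)=O_n(tu)$. The last bound does not depend on $\sigma$.
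\end{lemma}
\proof Start from $Z_0=\zeta I$. Given $Z_j$, write $\cL_j=\cL_{Z_j}$, solve $\cL_j\Delta=H:=\cR(Z_j)+\eta I$ approximately, and set $Z_{j+1}=\fl(Z_j+\Delta)$. The shift $\eta=O_n(tu)$ is fixed below, and we may assume $\sigma\ge100t\eta$. We claim that for $j\le t$,
\begin{equation}\label{newtonind}
\cR(Z_j)\preceq0,\qquad \zeta^{-1}I\preceq Z_j\preceq\zeta(1+2\eta/\sigma)^jI\preceq\zeta^2I .
\end{equation}
Assume this for $j$. By \eqref{LZ}, $\cL_jZ_j\succeq\sigma I$ and $\pm H\preceq\cL_jZ_j$. By Lyapunov's theorem, $\cL_j^{-1}$ exists and preserves order.

For \eqref{RD}, the linear equation is solved by Lemma \ref{lemstein}. For \eqref{RC}, take $\gamma=O_n(1)$ with $\gamma\ge1+2\|F\|$, and put $K=\sqrt{2\gamma}\,(\gamma I-F)^{-1}$ and $F_c=(\gamma I+F)(\gamma I-F)^{-1}$. Then $\Delta-F_c^H\Delta F_c=K^H(\cL_j\Delta)K$ and $K^{\pm1}=O_n(1)$, so Lemma \ref{lemstein} applies again. In both cases $\cL_j(Z_{j+1}-Z_j)=H+O_n(tu)$, with a bound independent of $\eta$ and $\sigma$. Let $\eta$ be this bound. Then
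\[
\cL_j(Z_{j+1}-Z_j)=\cR(Z_j)+\Xi_j,\qquad 0\preceq\Xi_j\preceq2\eta I .
\]
The right side is at most $(2\eta/\sigma)\cL_jZ_j$, which gives the upper bound on $Z_{j+1}$. Since remainders are p.s.d.,
\[
\cL_j(Z_{j+1}-\zeta^{-1}I)\succeq\cR(Z_j)-\cL_j(\zeta^{-1}I-Z_j)\succeq\cR(\zeta^{-1}I)\succeq0,
\]
which gives the lower bound. Finally $\cR(Z_{j+1})=-\Xi_j-\cB\preceq0$. This proves \eqref{newtonind}.

Lemma \ref{lemenergy} applies with $\delta=\zeta^3-1$, and $2\zeta^3\delta/(1-\delta)<1/2$. So $r_j=\|\cR(Z_j)\|_*$ satisfies $r_{j+1}\le2n\eta+(r_j+2n\eta)/2$. Hence $r_t\le ur_0+6n\eta=O_n(tu)$. \qed

\section{Backward Stable Algorithms}\label{secalg}

The algorithms work with factors $B\in\F^{n\times m}$ and $C\in\F^{r\times n}$, where $m,r\le n$. If only $G$ and $Q$ are given, factors are obtained by shifted Cholesky factorization, at the price of relative backward errors $O_n(u)$. By the invariances of Section \ref{secbe}, we scale the data so that
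\[
\|B\|_F^2=\|C\|_F^2=g,\qquad\text{and also } a+g=1\text{ for the CARE}.
\]
Let $A_0,B_0,C_0$ be the exactly scaled data. The letters $A,B,C$ now denote the stored arrays, which initially agree with $A_0,B_0,C_0$ to relative accuracy $O_n(u)$.

There are at most $N$ stages, numbered from $0$, where $t\le N=O(n\ell)$. Put
\begin{equation}\label{tau}
\tau=p_0(n)Ntu,\qquad z_k=1+\frac{1+k/N}{64},\qquad s_{k+1}=\fl\Big(\frac{127}{128}s_k\Big).
\end{equation}
Thus $z_N=\zeta$ and $1<s_k/s_{k+1}\le z_0$. The polynomials hidden in the terms $O_n(tu)$ below do not depend on $p_0$, and $p_0$ is chosen large in comparison with them. The polynomial $p$ in \eqref{ell} is chosen last. The assumption $\eps\le1$ then makes every term $O_n(\tau)$ as small as required.

Both algorithms accumulate a matrix $\widehat U$. We shall obtain, for some unitary $U$, the relations
\begin{equation}\label{close}
\begin{gathered}
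\widehat U=U+O_n(\tau),\qquad A=U^HA_0U+O_n(\tau a),\\
B=U^HB_0+O_n(\tau\sqrt g),\qquad C=C_0U+O_n(\tau\sqrt g).
\end{gathered}
\end{equation}
They imply $\|A\|\le2a$ and $\|B\|^2,\|C\|^2\le2g$. Apart from undoing the scaling, the output is $L=\fl(\widehat UD)$ with $D$ diagonal. Including all rounding errors, $L=SD$ with $S=U+O_n(\tau)$. By \eqref{inv}, it therefore suffices to show that $D^2$ is the stabilizing solution for data close to those in \eqref{close}.

\subsection{CARE}

For a positive diagonal $D$ and $s>0$, let
\begin{equation}\label{scaledC}
A_D=DAD^{-1},\quad G_D=D(BB^H+sI)D,\quad Q_D=D^{-1}(C^HC+sI)D^{-1}.
\end{equation}
The scaled residual of $D^2$ for $(A,\,BB^H+sI,\,C^HC+sI)$ is $R=A_D+A_D^H+Q_D-G_D$.

\medskip\noindent{\bf Algorithm 1.} Set $D=\widehat U=I$ and $s_0=2^9$. Stage $k$ consists of the following steps.
\begin{enumerate}
\item Form \eqref{scaledC} with $s=s_k$. By Lemma \ref{lemnewton}, compute an approximate zero $Z$ of
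\[
\cR(Z)=Q_D+A_D^HZ+ZA_D-ZG_DZ+\tau(I-Z^2).
\]
\item Compute $D'$ and $\widehat V$ from $D$ and $Z$ by Lemma \ref{lemjac}.
\item Overwrite $A,\ B,\ C,\ \widehat U,\ D$ with $\widehat V^HA\widehat V,\ \widehat V^HB,\ C\widehat V,\ \widehat U\widehat V,\ D'$.
\end{enumerate}

\begin{lemma}\label{lemC}
After stage $k<N$ of Algorithm 1, \eqref{close} holds. For the updated arrays and $s=s_k$, the matrices \eqref{scaledC} are $O_n(1)$, and $\|R\|\le\tau$.
\end{lemma}
\proof Let $\rho_k=\tau(z_k-1/z_k)$ and $\psi(z)=A_D+A_D^H+Q_D/z-zG_D$. The function $\psi$ decreases in the Loewner order. We show by induction that, in Step 1 of stage $k$, the entries of \eqref{scaledC} are bounded by an absolute constant and
\begin{equation}\label{invC}
\psi(z_k)\preceq\rho_kI,\qquad \psi(1/z_k)\succeq-\rho_kI .
\end{equation}
For $k=0$ this follows from $s_0(z_0-1/z_0)\ge8$.

Assume the claim for $k$. The matrices \eqref{scaledC} are computed with errors $O_n(u)$. Since $\cR(zI)/z=\psi(z)-\tau(z-1/z)I$ and $z_k\le\zeta$, Lemma \ref{lemnewton} applies with $\sigma=\tau$. If $Zv=zv$ and $\|v\|=1$, then $v^H\cR(Z)v=v^H\cR(zI)v$, and so
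\[
\tau(z-1/z)=v^H\psi(z)v+O_n(tu).
\]
Using \eqref{invC} for the eigenvalues outside $[1/z_k,z_k]$, we obtain
\begin{equation}\label{stepC}
\tau\|Z-Z^{-1}\|\le\rho_k+O_n(tu).
\end{equation}

By \eqref{jac3} with $q=0$, Step 3 is an exact unitary transformation up to relative errors $O_n(tu)$ in each of $A,B,C,\widehat U$. Summing over the stages gives \eqref{close}. Next, \eqref{jac1} gives $\|T^{\pm1}\|\le2$. By \eqref{jac3} with $q=\pm1$, the updated matrices \eqref{scaledC}, still with $s=s_k$, are
\[
T^{-1}A_DT,\qquad T^{-1}G_DT^{-H},\qquad T^HQ_DT,
\]
up to errors $O_n(tu)$. Since $T^{-1}=T^HZ+O_n(tu)$, the new scaled residual is
\[
R=T^H\big(\cR(Z)+\tau(Z^2-I)\big)T+O_n(tu)=\tau\,\Omega^H(Z-Z^{-1})\Omega+O_n(tu),
\]
where $\Omega=Z^{1/2}T$ and $\Omega^H\Omega=I+O_n(tu)$. Now $\rho_{k+1}-\rho_k\ge p_0(n)tu/64$, so \eqref{stepC} gives $\|R\|\le\rho_{k+1}\le\tau$.

The bound on the entries can now be derived afresh, so it does not grow with $k$. For the updated matrices,
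\[
|(Q_D)_{ii}-(G_D)_{ii}|\le\|R\|+2\|A\|\le5,\qquad (Q_D)_{ii}(G_D)_{ii}\le(2+s_0)^2 .
\]
So the diagonal entries, and hence all entries, of the p.s.d.\ matrices $G_D,Q_D$ are bounded by an absolute constant. The same then holds for $A_D+A_D^H=R-Q_D+G_D$. One of $|(A_D)_{ij}|$ and $|(A_D)_{ji}|$ is at most $\|A\|\le2$, so the entries of $A_D$ are bounded too.

Passing from $s_k$ to $s_{k+1}$ decreases $G_D$ and $Q_D$ in the Loewner order, by a factor of at most $z_{k+1}$. The new $\psi$ therefore satisfies $\psi(z_{k+1})\preceq R\preceq\psi(1/z_{k+1})$. This gives \eqref{invC} for $k+1$. \qed

\begin{theorem}\label{thC}
Let $A,G,Q\in\F^{n\times n}$, with $G,Q$ nonzero and p.s.d., and suppose that $\eps\le1$ in \eqref{ell}. In $O(n^3\ell^3)$ operations Algorithm 1, stopped at a suitable stage, returns $L\in\F^{n\times n}$ such that $LL^H$ is the stabilizing solution of the CARE with coefficients $(A+\Delta A,\,G+\Delta G,\,Q+\Delta Q)$, where the perturbations satisfy \eqref{model}.
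\end{theorem}
\proof Choose $N=O(\ell)$ so that $s_{N-1}\le ug$. Stop after the first stage with $s_k\le2n\tau g$, so that $s_k\ge n\tau g$. By Lemma \ref{lemC}, and by Lemma \ref{lembeC} with $(\alpha,\beta)=(a,g)$, the matrix $D^2$ solves the CARE with coefficients
\[
A-aM,\qquad BB^H+s_kI+gM,\qquad C^HC+s_kI-gM,\qquad\text{where }\|M\|_F\le\sqrt n\,\tau/2 .
\]
The last two coefficients are positive definite, so $D^2$ is stabilizing by Lemma \ref{lemstab}(a). By \eqref{close} and \eqref{inv}, the relative change in each original coefficient is $O_n(\tau)=O_n(\ell^2u)$. Each stage costs $O(n^3t^2)$ operations. \qed

\subsection{DARE}

With $E=I$, the DARE for $(A,\,BB^H+sI,\,C^HC+sI)$ is equivalent to the pair
\[
Y=C^HC+sI+A^HW^{-1}A,\qquad W=BB^H+sI+EY^{-1}E^H .
\]
We keep both $Y\approx D_1^2$ and $W\approx D_2^2$ diagonal. This requires two unitary bases, and $E$ records their relative position. Let
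\begin{equation}\label{scaledD}
\begin{aligned}
A_D&=D_2^{-1}AD_1^{-1},&Q_D&=D_1^{-1}(C^HC+sI)D_1^{-1},&R_1&=Q_D+A_D^HA_D-I,\\
E_D&=D_2^{-1}ED_1^{-1},&G_D&=D_2^{-1}(BB^H+sI)D_2^{-1},&R_2&=G_D+E_DE_D^H-I,
\end{aligned}
\end{equation}
and define the order-reversing maps
\[
\phi_1(Z)=\frac{Q_D+\tau I+A_D^HZ^{-1}A_D}{1+\tau},\qquad
\phi_2(Z)=\frac{G_D+\tau I+E_DZ^{-1}E_D^H}{1+\tau}.
\]

\medskip\noindent{\bf Algorithm 2.} Let $s_0$ be a power of four with $1\le us_0/(1+a+g)\le8$. Set $D_1=D_2=\sqrt{s_0}\,I$ and $E=\widehat U=I$. Stage $k$ consists of the following steps.
\begin{enumerate}
\item Form \eqref{scaledD} with $s=s_k$. By Lemma \ref{lemnewton}, compute an approximate zero $Z_1$ of $\cR(Z)=\phi_1(\phi_2(Z))-Z$. Set $Z_2=\fl(\phi_2(Z_1))$.
\item For $i=1,2$, compute $D_i'$ and $\widehat V_i$ from $D_i$ and $Z_i$ by Lemma \ref{lemjac}.
\item Overwrite $A,\ E,\ B,\ C,\ \widehat U,\ D_i$ with $\widehat V_2^HA\widehat V_1,\ \widehat V_2^HE\widehat V_1,\ \widehat V_2^HB,\ C\widehat V_1,\ \widehat U\widehat V_1,\ D_i'$.
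\end{enumerate}
The output is formed with $D=D_1$.

\begin{lemma}\label{lemD}
After stage $k<N$ of Algorithm 2, $E^HE=I+O_n(\tau)$, and \eqref{close} holds with $A_*=E^{-1}A$ and $B_*=E^{-1}B$ in place of $A$ and $B$. With $Y=D_1^2$ and $s=s_k$,
\begin{equation}\label{resD}
C^HC+sI+A_*^HW_*^{-1}A_*\sim_\tau Y,\qquad W_*:=B_*B_*^H+s(E^HE)^{-1}+Y^{-1}.
\end{equation}
\end{lemma}
\proof We show by induction that, before stage $k$ and for the previous value of $s$,
\begin{equation}\label{invD}
-\tau(z_k-1)I\preceq R_i\preceq\tau(1-1/z_k)I,\qquad i=1,2 .
\end{equation}
For $k=0$ we take $s=s_0$, and then $R_i=O_n(u)$.

Assume \eqref{invD}. All matrices in \eqref{scaledD} then have norm at most $2$. Passing to $s_k$ decreases $Q_D$ by a factor of at most $z_k$. So for $z\ge z_k$, with the new $Q_D$ and the old $R_1$,
\[
Q_D+zA_D^HA_D\preceq z(I+R_1),\qquad Q_D+z^{-1}A_D^HA_D\succeq z^{-1}(I+R_1).
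\]
The same holds for $G_D$, $E_DE_D^H$ and $R_2$. With $\tau'=\tau/(1+\tau)$, we obtain for $z\ge z_k$ and $i=1,2$
\begin{equation}\label{barrier}
\phi_i(z^{-1}I)\preceq\big(z-\tau'(z/z_k-1)\big)I,\qquad
\phi_i(zI)\succeq\big(1/z+\tau'(1-z_k/z)\big)I .
\end{equation}
Taking $z=\zeta$ gives $\cR(\zeta I)\preceq0\preceq\cR(\zeta^{-1}I)$ and $\phi_2(I)\succeq I/2$. The map $\cR$ has the form \eqref{RD}, so Lemma \ref{lemnewton} applies with $\sigma=\tau'$. By \eqref{barrier}, both $Z_i$ lie between $I/2$ and $2I$. Moreover
\[
Z_1=\phi_1(Z_2)+O_n(tu),\qquad Z_2=\phi_2(Z_1)+O_n(tu).
\]
Let $z$ be the least number with $z^{-1}I\preceq Z_i\preceq zI$ for both $i$. Up to errors $O_n(tu)$, we have $\phi_i(zI)\preceq Z_i\preceq\phi_i(z^{-1}I)$. Some $Z_i$ has the eigenvalue $z$ or $1/z$. Hence either $z\le z_k$, or \eqref{barrier} gives $\tau(z-z_k)=O_n(tu)$.

Let $T_i$ be the matrices in \eqref{jac1}. By \eqref{jac3}, the updated $A_D,E_D,Q_D,G_D$ are $T_2^HA_DT_1$, $T_2^HE_DT_1$, $T_1^HQ_DT_1$, $T_2^HG_DT_2$, up to errors $O_n(tu)$. Since $T_iT_i^H=Z_i^{-1}+O_n(tu)$, the new residuals are
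\[
R_i=\tau\,T_i^H(Z_i-I)T_i+O_n(tu)=\tau\,\Omega_i^H(I-Z_i^{-1})\Omega_i+O_n(tu),
\]
where $\Omega_i=Z_i^{1/2}T_i$ and $\Omega_i^H\Omega_i=I+O_n(tu)$. The eigenvalues of $I-Z_i^{-1}$ lie in $[1-z,\,1-1/z]$, and $\tau(z_{k+1}-z_k)=p_0(n)tu/64$. This proves \eqref{invD} for $k+1$.

By \eqref{jac3} with $q=0$, there are unitary $U,U'$ such that $A,E,B,C,\widehat U$ agree with $U'^HA_0U$, $U'^HU$, $U'^HB_0$, $C_0U$, $U$ to relative accuracy $O_n(\tau)$. This gives the first assertions. Finally $\|R_i\|\le\tau/32$, which means that
\[
EW_*E^H\sim_{\tau/32}D_2^2,\qquad C^HC+sI+A^HD_2^{-2}A\sim_{\tau/32}Y .
\]
Since $A_*^HW_*^{-1}A_*=A^H(EW_*E^H)^{-1}A$, \eqref{resD} follows. \qed

\begin{theorem}\label{thD}
Let $A,G,Q\in\F^{n\times n}$ be nonzero, with $G,Q$ p.s.d., and suppose that $\eps\le1$ in \eqref{ell}. In $O(n^3\ell^3)$ operations Algorithm 2, stopped at a suitable stage, returns $L\in\F^{n\times n}$ such that $LL^H$ is the stabilizing solution of the DARE with coefficients $(A+\Delta A,\,G+\Delta G,\,Q+\Delta Q)$, where the perturbations satisfy \eqref{model}.
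\end{theorem}
\proof Run $N=O(\ell)$ stages, so that the last value of $s$ is at most $ug$. By Lemmas \ref{lemD} and \ref{lembeD}, $D_1^2$ solves the DARE with coefficients
\[
A_*S,\qquad B_*B_*^H+s(E^HE)^{-1},\qquad S^H(C^HC+sI)S,\qquad\text{where }S=I+O_n(\tau).
\]
The last two coefficients are positive definite. Conclude as in Theorem \ref{thC}. \qed

For stabilizable and detectable data, let $X$ be the stabilizing solution of either equation. Define
\[
\kappa=\lim_{e\to0}\ \sup\frac{\|\Delta X\|_F}{e\|X\|_F},
\]
where the supremum is over the perturbations \eqref{model} with $e$ in place of $\eps$. Up to absolute constants, this is the relative structured condition number of \cite{Sun02} and, for real data, that of \cite{DLQ}.

\begin{corollary}\label{cor}
For fixed stabilizable and detectable data as in Theorem \ref{thC} or \ref{thD},
\[
\|\fl(LL^H)-X\|_F\le(\kappa+1+o(1))\,\eps\,\|X\|_F\qquad(u\to0).
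\]
\end{corollary}
\proof The theorems and the definition of $\kappa$ bound $LL^H-X$. Forming the product adds an error $O_n(u\|LL^H\|)$. \qed

\section{Backward Errors in the System Matrices}\label{secrank}

So far, only the term $sI$ and the correction in Lemma \ref{lembeC} change the ranks of $G$ and $Q$. We now run the algorithms until $s$ can be removed. Let $\nu$ be a power of four with $4^{-\ell-2}\le\nu\le4^{-\ell}$. Choose $N=O(n\ell)$ so that the last value of $s$ is at most $\nu^{n+2}$. We still have $\tau=O_n(\ell^2u)$.

Among any $n$ positive numbers there is a \emph{gap}: a value $\delta\in\{\nu,\nu^2,\dots,\nu^{n+1}\}$ such that none of the numbers lies in $(\nu\delta,\delta]$. Note that $s\le\nu\delta$. We add one final step to both algorithms.
\begin{quote}
{\bf Truncation.} Find a gap $\delta$ for the numbers $d_i^2$, and replace by zero every $d_i$ with $d_i^2\le\nu\delta$.
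\end{quote}
In the proofs, block index $1$ refers to the retained indices and block index $2$ to the others. Either block may be empty. We use the following observation, valid for both equations by substitution.
\begin{equation}\label{block}
\parbox{0.84\textwidth}{If $A_{12}=0$, $C_2=0$, $A_{22}$ is stable, and $X_1$ is the stabilizing solution for $(A_{11},B_1,C_1)$, then $\diag(X_1,0)$ is the stabilizing solution for $(A,B,C)$.}
\end{equation}
Indeed, the closed-loop matrix is block lower triangular, and its second diagonal block is $A_{22}$.

\subsection{CARE}

\begin{theorem}\label{thCr}
Let $A\in\F^{n\times n}$, and let $B\in\F^{n\times m}$ and $C\in\F^{r\times n}$ be nonzero, with $m,r\le n$. Suppose that $\eps\le1$ in \eqref{ell}, and consider the bounds
\begin{equation}\label{modelC}
\|\Delta A\|_F\le\eps(\|A\|_F+\|B\|_F\|C\|_F),\quad\|\Delta B\|_F\le\eps\|B\|_F,\quad\|\Delta C\|_F\le\eps\|C\|_F .
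\end{equation}
Assume that $(A+\Delta A,B+\Delta B)$ is stabilizable for all complex perturbations within these bounds. In $O(n^4\ell^3)$ operations Algorithm 1 with truncation returns $L$ such that $LL^H$ is the stabilizing solution of the CARE for a system $(A+\Delta A,B+\Delta B,C+\Delta C)$ satisfying \eqref{modelC}.
\end{theorem}
\proof We work with the final stored arrays, before truncation, and use Lemma \ref{lemC}. After scaling, $g\le1$ and $\nu\le u^2g^2$.

First we show that $sD^2\preceq\nu I$. Let $\delta'$ be a gap for the numbers $d_i^{-2}$, and let $\mathcal I=\{i:d_i^{-2}\le\nu\delta'\}$. Suppose that $\mathcal I$ is nonempty. For $i\in\mathcal I$ and $j\notin\mathcal I$ we have $a_{ij}=(A_D)_{ij}d_j/d_i=O_n(u)$. Since $DB=O_n(1)$, the rows of $B$ indexed by $\mathcal I$ are $O_n(u\sqrt g)$. The principal submatrix of $Q_D$ on $\mathcal I$ has norm at most $3\nu\le\tau$, so that of $A_D+A_D^H=R+G_D-Q_D$ is at least $-2\tau I$. Hence the eigenvalues of $A_{\mathcal{II}}+\tau I$ have nonnegative real parts. Making this shift and deleting the small entries just found produces a pair that is not stabilizable. By \eqref{close}, this contradicts the hypothesis. So $\mathcal I$ is empty, and $sd_i^2\le s/\delta'\le\nu$ for all $i$.

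Now partition according to the gap $\delta$ used in the truncation. In the same way, $A_{12}=O_n(u)$ and $C_2=O_n(u\sqrt g)$, and the $(2,2)$ block of $A_D+A_D^H$ is at most $2\tau I$. Replace $A_{12}$ and $C_2$ by zero, and $A_{22}$ by the stable matrix $A_{22}-2\tau I$.

On block $1$ we have $sd_i^{\pm2}\le\nu$. The scaled residual of the retained part of $D^2$ for $(A_{11},B_1B_1^H,C_1^HC_1)$ therefore has norm less than $2\tau$. An arbitrarily small change ensures $C_1\ne0$. Lemma \ref{lembeC} with $(\alpha,\beta)=(1,0)$ removes the residual by a change $O_n(\tau)$ in $A_{11}$, and Lemma \ref{lemstab}(b) makes the solution stabilizing. The theorem follows from \eqref{block}, \eqref{close} and \eqref{inv}. \qed

\subsection{DARE}

In discrete time, each of the three matrices is perturbed relative to its own norm.

\begin{theorem}\label{thDr}
Let $A\in\F^{n\times n}$, $B\in\F^{n\times m}$ and $C\in\F^{r\times n}$ be nonzero, with $m,r\le n$. Suppose that $\eps\le1$ in \eqref{ell}, and consider the bounds
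\begin{equation}\label{modelD}
\|\Delta A\|_F\le\eps\|A\|_F,\qquad\|\Delta B\|_F\le\eps\|B\|_F,\qquad\|\Delta C\|_F\le\eps\|C\|_F .
\end{equation}
Assume that $(A+\Delta A,B+\Delta B)$ is stabilizable for all complex perturbations within these bounds. In $O(n^4\ell^3)$ operations Algorithm 2 with truncation returns $L$ such that $LL^H$ is the stabilizing solution of the DARE for a system $(A+\Delta A,B+\Delta B,C+\Delta C)$ satisfying \eqref{modelD}.
\end{theorem}
\proof We use Lemma \ref{lemD} and write $A,B,W$ for $A_*,B_*,W_*$. Each of $\nu$, $\nu a^{\pm2}$ and $\nu g^{\pm1}$ is at most $u^2$.

First we show that $s\|W^{-1}\|\le\nu$. By Lemma \ref{lembeD}, $Y=Q'+A'^HW^{-1}A'$, where $A'=A+O_n(\tau a)$, $\|A'\|\le2a$ and $0\preceq Q'\preceq4gI$. Let $\delta'$ be a gap for the eigenvalues of $W$, and let $\Pi$ be the spectral projector for those at most $\nu\delta'$. Suppose that $\Pi\ne0$. Put
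\[
M=Q'+A'^H(I-\Pi)W^{-1}A',\qquad\text{so that}\quad 0\preceq M\preceq(4g+4a^2/\delta')I .
\]
The matrix $\Pi W^{-1}A'Y^{-1}$ maps the range of $\Pi$ into itself. Let $x$ be a complex unit eigenvector in that range, with eigenvalue $\mu$, and let $y=Y^{-1}x$. Then
\[
x=My+\mu A'^Hx,\qquad y^HMy+|\mu|^2x^HWx=x^HY^{-1}x\le x^HWx\le\nu\delta' .
\]
Hence $|\mu|\le1$ and $\|My\|^2\le\|M\|\nu\delta'\le8u^2$. The first identity then gives $|\mu|\ge1/(4a)$ and $\|A'^Hx-x/\mu\|\le12ua$. Also $\|B^Hx\|^2\le x^HWx\le u^2g$. After rank-one changes of relative size $O(u)$, $x$ is a left eigenvector of $A'$ for an eigenvalue of modulus at least $1$, and $x^HB=0$. This contradicts the hypothesis. So $\Pi=0$ and $s\|W^{-1}\|\le s/\delta'\le\nu$. In particular $BB^H+Y^{-1}\sim_{2\nu}W$.

Now write $Y=\diag(Y_1,Y_2)$ according to the gap $\delta$ used in the truncation, and let $W_1=B_1B_1^H+Y_1^{-1}$. The off-diagonal block part of $BB^H$ lies between the matrices $\pm\diag(uB_1B_1^H,\,u^{-1}B_2B_2^H)$. Moreover,
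\[
(1+u^{-1})B_2B_2^H\preceq(4g\nu\delta/u)Y_2^{-1}\preceq uY_2^{-1}.
\]
Hence $BB^H+Y^{-1}\sim_u\diag(W_1,Y_2^{-1})$, and \eqref{resD} gives
\begin{equation}\label{split}
C^HC+sI+A^H\diag(W_1^{-1},Y_2)A\sim_{2\tau}Y .
\end{equation}
The $(2,2)$ block of this relation implies
\[
C_2^HC_2+A_{12}^HW_1^{-1}A_{12}+A_{22}^HY_2A_{22}\preceq(1+2\tau)Y_2 .
\]
Therefore $\|C_2\|^2\le2\nu\delta\le u^2g$ and $\|A_{12}\|^2\le2\nu\delta(2g+1/\delta)\le3u^2a^2$, and the spectral radius of $A_{22}$ is at most $1+\tau$. Replace $A_{12}$ and $C_2$ by zero, and $A_{22}$ by the stable matrix $A_{22}/(1+2\tau)$.

In the $(1,1)$ block of \eqref{split}, we have $sI+A_{21}^HY_2A_{21}\preceq(1+4a^2)\nu\delta I\preceq5u^2Y_1$. Thus
\[
C_1^HC_1+A_{11}^HW_1^{-1}A_{11}\sim_{3\tau}Y_1 .
\]
This relation survives a sufficiently small change that makes $A_{11}$ nonsingular and $C_1$ nonzero. Lemma \ref{lembeD} then shows that $Y_1$ is an exact solution for $(A_{11}S,B_1,C_1S)$ with $S=I+O_n(\tau)$, and Lemma \ref{lemstab}(b) makes it stabilizing. The theorem follows from \eqref{block}, \eqref{close} and \eqref{inv}. \qed

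Stabilizability is an open condition. Every stabilizable system with the stated dimensions and nonzero matrices therefore meets the hypotheses of Theorem \ref{thCr} or \ref{thDr} once $u$ is small enough. Detectability is not needed.

\section{An Example}\label{secex}

Theorem \ref{thC} becomes false, for every algorithm, if $LL^H$ must be replaced by a matrix of floating point numbers. Consider real binary arithmetic with $t\ge4$ significant digits, and the CARE with
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad G=Q=\gamma I,\qquad\gamma=2^{-t-3}.
\]
Let $\widetilde A,\widetilde G,\widetilde Q$ be real perturbed data satisfying \eqref{model} with $\eps=1/15$. The relative perturbations in the spectral norm are then below $0.1$. Let $\widetilde X\succ0$ be the stabilizing solution, with eigenvalues $\lambda_1\ge\lambda_2$. We claim that its entries cannot all be floating point numbers.

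The matrix $\widetilde A$ has real eigenvalues within $0.1$ of $1$ and $-1$. Let $v$ be a unit eigenvector for the negative one. The equation gives $1.8\,v^T\widetilde Xv\le v^T\widetilde Qv\le1.1\gamma$, so $\lambda_2\le v^T\widetilde Xv\le\gamma$. The inverse $\widetilde X^{-1}$ solves the CARE with coefficients $(-\widetilde A^T,\widetilde Q,\widetilde G)$, so the same argument gives $\lambda_1\ge1/\gamma$. Testing the equation with the unit eigenvector $w$ for $\lambda_1$ gives $0.9\gamma\lambda_1\le2.2+1.1\gamma/\lambda_1$. Hence $\lambda_1\le3/\gamma$, and
\[
0<\det\widetilde X\le3 .
\]
The component of $v$ along $(1,1)^T/\sqrt2$ has modulus at most $0.1/1.9$, and $|w^Tv|\le\gamma$. So both entries of $w$ exceed $0.65$ in modulus. Every entry of $\widetilde X$ therefore has modulus at least $0.42/\gamma-\gamma>2^{t+1}$. Floating point numbers of this size are even integers. The determinant would then be a multiple of $4$, which is a contradiction.

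For these data $\ell=O(t)$, so the factored output of Theorem \ref{thC} has backward error $O(t^2u)$.

\section{Concluding Remarks}\label{secend}

The perturbations that define the structured normwise condition numbers of the CARE and the DARE can be realized, up to a factor $p(n)\ell^2$, as the backward errors of deterministic algorithms in working precision. When all nearby systems are stabilizable, the numbers of inputs and outputs can be preserved as well.

Several questions remain. The algorithms have not been tested numerically. Their constants are large, and those of Section \ref{secrank} need exponents of size $O(n\ell)$, so a practical version would require adaptive steps in $s$. In Theorem \ref{thCr} we have not obtained $\|\Delta A\|_F\le\eps\|A\|_F$ when $\|B\|_F\|C\|_F\gg\|A\|_F$. Finally, our bounds are normwise in each coefficient. They do not cover the entrywise perturbations, or the separate perturbations of real and imaginary parts, that are also considered in \cite{DLQ}.

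\end{document}
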